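\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Sharp Limits of Distributed Scheduling in Dense Underlay D2D Networks When Contention Signals Must Respect the Peak Interference Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An underlay device-to-device (D2D) network must keep its instantaneous interference at an access point below a limit $\nu$. Distributed schedulers select one of $N$ pairs by exchanging signals in $M$ contention mini-slots, and they are known to retain a fraction of the centralized throughput that does not vanish with $N$. In this paper, we apply the limit to the contention signals too, and allow it to be exceeded with probability at most $\delta$ per slot. We assume independent fading, a fixed transmit power, and a continuous per-pair interference distribution with $F(b)\sim cb^d$ at zero, $d\ge1$. For $M\to\infty$ and $N/M\to\infty$, we determine the largest fraction of the stability region that can be retained, in the worst case over the rate distribution. If $\delta=M^{-r}$ with $r>0$ not an integer, the fraction tends to $F(\nu/\lceil r\rceil)/F(\nu)$. If $L=\ln(1/\delta)$ grows faster than $\ln M$, it is asymptotic to $[\Phi M/N+F(\nu\ln(ML^{d+1})/L)]/F(\nu)$, where $\Phi$ is an explicit packing constant. The converse covers adaptive protocols with arbitrary feedback about past transmissions, and backoff timers attain it. Next, we show that for $\delta=0$ and every rate distribution, the multiuser diversity gain is at most that of $\Phi(M+1)$ pairs, however large $N$ is. Finally, for $\delta=0$, we prove that this saturation at $O(M)$ pairs persists when contention signals have arbitrary powers and waveforms and are heard by a controller in Gaussian noise.
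\end{abstract}

\section{Introduction}

Underlay D2D communication lets nearby devices reuse cellular spectrum, provided that the access point (AP) is protected. Sarikaya, Inaltekin, Alpcan and Evans \cite{S16,S18} express this protection by two constraints. An average constraint protects traffic that is coded over many slots, and a peak constraint protects delay-sensitive traffic. They characterize the resulting stability region $\Lambda$ and give a centralized algorithm that approaches the optimal utility on it.

They also propose the channel-aware distributed scheduler (CADS). Each pair maps its weight to one of $M$ mini-slots and sends a contention signal there, unless it has already heard one. Performance is measured by a contraction coefficient $\alpha$ such that $\alpha\Lambda$ can still be supported. The analysis of CADS in \cite{S16} keeps only the average constraint, with the remark that the peak constraint is easy to add.

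The remark is correct if the constraint applies only to data, which is how it is written in \cite{S16}. Pairs that would exceed the limit simply withdraw. However, contention signals also reach the AP, and two pairs that are each below the limit can exceed it together when they pick the same mini-slot. Thus, if the limit concerns the interference power at every instant, the pairs need some coordination before they can even send the signals that are meant to coordinate them. We ask how large $\alpha$ can be in that case, for CADS or for any improvement of it.

We keep the independent fading model of \cite{S16}, with a condition on the interference distribution $F$ that holds for Rayleigh, Rician and Nakagami-$m$ fading with $m\ge1$. Our contributions are as follows.
\begin{enumerate}
\item[{\bf (a)}] For a fixed transmit power and $1\ll M\ll N$, we find the asymptotically exact tradeoff between the worst-case contraction coefficient and the probability $\delta$ of exceeding the limit (Theorem~\ref{thm:main}). For $\delta=M^{-r}$ it is a staircase in $r$, which we determine except at its jumps. For smaller $\delta$ it is the sum of two explicit terms. A suitable CADS is asymptotically optimal among all protocols in both regimes.
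\item[{\bf (b)}] For a fixed power and $\delta=0$, we show that the scheduled rate is stochastically dominated by the best of $\Phi(M+1)$ independent rates (Theorem~\ref{thm:zero}). Carrier sensing asymptotically attains the resulting sum rate when $1\ll M\ll N$ and the average constraint is inactive. Under Rayleigh fading, the $\ln\ln N$ sum rate then becomes $\ln\ln M$. We also show that $\Theta(N)$ mini-slots are necessary and sufficient for a constant worst-case fraction of $\Lambda$.
\item[{\bf (c)}] For $\delta=0$, we show that lowering or adapting the power of the contention signals does not remove the saturation, when these signals are heard by a controller in Gaussian noise (Theorem~\ref{thm:power}).
\end{enumerate}

\section{Related Works}

Without interference constraints, distributed selection costs little. Qin and Berry show that channel-aware ALOHA asymptotically keeps a fraction $1/e$ of the centralized throughput \cite{QB06}, and that splitting finds the best user in a bounded expected number of mini-slots \cite{QB04}. Shah, Mehta and Yim \cite{SMY10} find the timer that maximizes the probability of selecting the best of $N$ identically distributed users. This probability does not vanish as $N$ grows, and it approaches one as mini-slots are added. Karaca and Landfeldt \cite{KL16} use mini-slot contention to approach max-weight scheduling. These works, and \cite{S16,S18}, place no limit on the aggregate power in a mini-slot.

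Under interference constraints, Ban \emph{et al.} \cite{Ban09} study multiuser diversity with centralized selection. Nekouei, Inaltekin and Dey \cite{NID12} prove that distributed access preserves double logarithmic growth in $N$, under constraints on averages. Chen and Kountouris \cite{CK16} study decentralized D2D access in a stochastic geometry model. We are not aware of an earlier converse or matching protocol for a peak constraint on the contention phase.

Our proofs borrow several ideas. The conditional independence of silent pairs is the rectangle property of communication protocols \cite{KN97}. Splitting a sum constraint into local budgets appears in the demarcation protocol for databases \cite{BG94}, and the size classes $\nu/k$ are those of harmonic bin packing \cite{LL85}. Algorithm~\ref{alg:cads} samples from the marginals of a centralized rule, as contention resolution schemes do \cite{CVZ14}. Algorithm~\ref{alg:walk} is a saddleback search \cite{Gries81}. Lemma~\ref{lem:gauss} uses a stopping and higher moment argument in the manner of Burkholder and Gundy \cite{BG70}.

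\section{System Model, Contention Protocols and D2D Network Stability}

\subsection{System Model}

There are $N$ pairs, and at most one of them can be served in a slot. Pair $i$ observes its rate $R_i\ge0$ and the interference $G_i=Pg_i$ that it would cause at the AP, where $P$ is the fixed transmit power and $g_i$ is the interference channel gain. These $2N$ variables are independent and are redrawn in each slot. The rates have a common distribution function $H$ with a finite second moment. The $G_i$ have a common continuous distribution function $F$, with
\begin{equation}\label{eq:F}
F(b)\sim c\,b^{d}\quad\text{as } b\downarrow0,\qquad\text{for some } c>0,\ d\ge1 .
\end{equation}
Rayleigh and Rician fading have $d=1$, and Nakagami-$m$ fading has $d=m$. The distribution $F$, the peak limit $\nu>0$ and the average limit $\gamma>0$ are fixed throughout.

A centralized scheduler sees all states. It serves at most one pair, which must have $G_i\le\nu$, and its mean interference is at most $\gamma$. As in \cite{S18}, the stability region $\Lambda$ consists of the vectors $x\ge0$ that are dominated by the mean service rates of such a scheduler.

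\subsection{Contention Protocols}

\begin{definition}
A \emph{protocol} has $M+1$ rounds, namely $M$ mini-slots and the data phase. In each round, pair $i$ decides whether to be \emph{active} as a function of the following:
\begin{itemize}
\item its \emph{type} $(R_i,G_i,\xi_i)$, where $\xi_i$ is independent private randomness;
\item a common \emph{context}, which is independent of all types;
\item the \emph{transcript}, which lists the identities and types of the active pairs of each earlier round.
\end{itemize}
Pair $i$ is served at rate $R_i$ if it is the only active pair in the data phase.
\end{definition}

The context may contain shared randomness, all queue lengths and all past slots. The transcript is deliberately generous, so that our converses cover carrier sensing, collision detection, capture and messages of any length.

A \emph{CADS} is the following special protocol. Each pair uses its type and the context to pick one mini-slot or to abstain. It signals in that mini-slot if all earlier ones were idle, and it sends data if it signaled alone.

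\begin{definition}
An \emph{outage} occurs if the sum of $G_i$ over the active pairs exceeds $\nu$ in some round. A protocol is \emph{$\delta$-safe} if an outage has probability at most $\delta$.
\end{definition}

\subsection{D2D Network Stability}

\begin{definition}
Let $\Lambda_{M,\delta}$ be the closure of the set of $x\ge0$ that are dominated by the mean service rates of a $\delta$-safe protocol whose mean interference in the data phase is at most $\gamma$. The \emph{contraction coefficient} is
\[
\alpha(N,M,\delta)=\inf_H\ \sup\{a\in[0,1]:\ a\Lambda\subseteq\Lambda_{M,\delta}\}.
\]
\end{definition}

A dynamic policy, observed in a slot drawn uniformly from the first $t$ slots, is a protocol whose context is the past. Hence our converses apply to all queue-based policies that are $\delta$-safe in every slot. In the other direction, repeating a protocol stabilizes any constant admission rates strictly below its service rates. The protocols that we construct use shared randomness and know the distributions and the target rate vector. We omit the factor $1-M\tau$ of \cite{S16} for the time spent in contention, where $\tau$ is the relative length of a mini-slot, since it multiplies all distributed rates alike.

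Our results involve the packing constant
\begin{equation}\label{eq:Phi}
\Phi=\sup\Big\{\sum_{l=1}^jF(b_l):\ j\ge1,\ b_l\ge0,\ \sum_{l=1}^j b_l\le\nu\Big\}.
\end{equation}
It measures how many pairs fit within their budgets on average, when $\nu$ is divided among them in advance. Let $f=\sup_{b>0}F(b)/b$, which is finite by \eqref{eq:F}. Then $F(\nu)\le\Phi\le f\nu$. Under Rayleigh fading, many small equal budgets give $\Phi=\nu/\E[G_i]$.

\section{Stability Region Under a Small Outage Probability}

In this section, we determine the contraction coefficient of a dense network.

\begin{theorem}\label{thm:main}
Let $M\to\infty$ and $N/M\to\infty$, and put $L=\ln(1/\delta)$.
\begin{enumerate}
\item[(i)] If $L/\ln M\to r\in(0,\infty)$ and $r$ is not an integer, then
\[
\alpha(N,M,\delta)\to\frac{F(\nu/\lceil r\rceil)}{F(\nu)} .
\]
\item[(ii)] If $L/\ln M\to\infty$, then
\[
\alpha(N,M,\delta)=\frac{1+o(1)}{F(\nu)}\left[\frac{\Phi M}{N}+F\!\left(\frac{\nu\ln(ML^{d+1})}{L}\right)\right].
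\]
This includes $\delta=0$, where the second term in the bracket is read as zero.
\end{enumerate}
In both cases, a CADS attains the stated asymptotic value.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:main}. \end{IEEEproof}

Part (i) says that almost all of $\Lambda$ survives when $\delta=M^{-r}$ with $r<1$. Each further power of $1/M$ costs one harmonic class of pairs, starting with those that have $G_i>\nu/2$. At an integer $r$, monotonicity in $\delta$ places all limit points of $\alpha$ between the two adjacent steps.

The two terms in part (ii) correspond to two ways of being safe. A pair may hold a reserved share of $\nu$ in one mini-slot. Alternatively, it may interfere so weakly that an outage needs an unlikely number of contenders. The theorem shows that the two gains add, and that feedback gives nothing more to first order. Algorithm~\ref{alg:cads} combines them. Here $I_i$ indicates that pair $i$ is served by a centralized scheduler supporting the target rates.

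\begin{algorithm}
\caption{CADS with Reserved and Shared Mini-Slots}\label{alg:cads}
Parameters: budgets $b_1,\dots,b_j$ with sum at most $\nu$, an integer $K<M$ with $Kj\le N$, and an integer $k\ge1$.

1. A shared uniformly random permutation places $j$ pairs in each of the first $K$ mini-slots, with budgets $b_1,\dots,b_j$.

2. Every other pair gets the budget $\nu/k$ and independently picks one of the last $M-K$ mini-slots uniformly.

3. Pair $i$ is \emph{eligible} if $G_i$ is at most its budget. An eligible pair contends in its mini-slot with probability $y_i(R_i)=\E[I_i\mid R_i]/F(\nu)$. All other pairs abstain.
\end{algorithm}

Both converses in Theorem~\ref{thm:main} follow from one nonasymptotic bound.

\begin{lemma}\label{lem:converse}
For all integers $k\ge1$ and $1\le n\le N$, and all $0<\eps\le\min\{1/2,\gamma/\nu\}$,
\begin{equation}\label{eq:converse}
(1-\eps)^2F(\nu)\,\alpha(N,M,\delta)\le F\Big(\frac\nu k\Big)+\frac{(M+1)(\Phi+\eps)}{n}+\frac{3k\delta}{n}\Big(\frac{4kn}{\eps^3}\Big)^{k}.
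\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:converse}. \end{IEEEproof}

The difficulty is that silence is informative. After some rounds, a silent pair may be very likely to have a high rate or a small $G_i$, so the yield of a single round cannot be bounded on its own. The proof reveals extra information to keep the rates independent of the history, and then amortizes what is learned about $G_i$ over the rounds.

For achievability we need two standard tools. The first is a quantile timer of the kind studied in \cite{SMY10}, in a form that allows nonidentical distributions. The second is the usual reduction to weighted sums.

\begin{lemma}\label{lem:timer}
Let $V_1,\dots,V_N\ge0$ be independent with finite means, let $T\ge2$, and put $\theta_T=(1+\ln T)^2/T$. There is a rule by which each pair, using $V_i$ and private randomness, either abstains or picks an index in $\{1,\dots,T\}$, with the following properties. Pairs with $V_i=0$ abstain. Each index is picked by at most $(\ln T)/T$ pairs in expectation. Let $V^\circ$ be the value of the pair with the smallest index if there is exactly one such pair, and zero otherwise. Then $\E[V^\circ]\ge(1-\theta_T)\E[\max_iV_i]$.
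\end{lemma}

\begin{lemma}\label{lem:dual}
Let $0\le a<1$. For $\lambda\in\mathbb{R}_+^N$ and $\mu\ge0$, put $W_i=(\lambda_iR_i-\mu G_i)^+\one\{G_i\le\nu\}$. Suppose that for each $(\lambda,\mu)$, some $\delta$-safe protocol has mean service rates $x$ and mean data interference $z$ with $\lambda\cdot x-\mu z\ge a\E[\max_iW_i]$. Then $a\Lambda\subseteq\Lambda_{M,\delta}$, and mixtures of these protocols suffice.
\end{lemma}
\begin{IEEEproof} Both lemmas are proved in Appendix~\ref{app:tools}. \end{IEEEproof}

\section{Multiuser Diversity With Zero Outage}

The coefficient $\alpha$ is a worst case over $H$. For $\delta=0$, we can also treat each rate distribution separately. For real $n>0$, let
\[
\cR(n)=\int_0^\infty\big(1-H(x)^n\big)\,dx .
\]
For an integer $n$, this is the expected maximum of $n$ independent rates. Let $R^\circ$ be the rate served in a slot, with $R^\circ=0$ if no pair is served.

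\begin{theorem}\label{thm:zero}
\begin{enumerate}
\item[(i)] For all $N$, $M$ and $H$, every $0$-safe protocol satisfies $\Prob(R^\circ\le x)\ge H(x)^{\Phi(M+1)}$ for all $x\ge0$. Hence its sum rate is at most $\cR(\Phi(M+1))$.
\item[(ii)] Let $\gamma\ge\nu$, $M\to\infty$ and $N/M\to\infty$. A $0$-safe protocol that only senses whether mini-slots are busy has sum rate $(1-o(1))\cR(\Phi(M+1))$, uniformly in $H$.
\item[(iii)] For all $N$ and $M$, and all $T\ge2$,
\[
\alpha(N,M,0)\le\frac{\Phi(M+1)}{NF(\nu)},\qquad \alpha(N,N+T,0)\ge1-\theta_T .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:zero}. \end{IEEEproof}

With Shannon rates and Rayleigh fading, $\cR(n)=\ln\ln n+O(1)$. For $\gamma\ge\nu$, the centralized sum rate is then $\ln\ln N+O(1)$, while the best $0$-safe sum rate of a dense network is $\ln\ln M+O(1)$. In particular, for fixed $M$, no positive fraction of $\Lambda$ can be guaranteed uniformly in $N$, even for the channel simulated in \cite{S16}.

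The protocol in parts (ii) and (iii) is Algorithm~\ref{alg:walk}. A timer that gave each of $K$ groups its own copy of $T$ indices would need $KT$ mini-slots. This search needs only $K+T$.

\begin{algorithm}
\caption{Zero-Outage Search with Carrier Sensing}\label{alg:walk}
There are $K$ disjoint groups of pairs, and the budgets in each group sum to at most $\nu$. A group member whose $G_i$ is within its budget may hold an index in $\{1,\dots,T\}$. Start from $(g,u)=(1,T)$.

1. In the next mini-slot, the members of group $g$ with index at most $u$ signal.

2. If the mini-slot is busy, record $(g,u)$ and decrease $u$ by one. Otherwise, increase $g$ by one.

3. Return to step 1 unless $u=0$ or $g=K+1$.

4. For the last recorded $(g,u)$, if there is one, the members of group $g$ with index at most $u$ send data.
\end{algorithm}

\section{Contention With Power Control}

A natural response to Theorem~\ref{thm:zero} is to send weaker contention signals. Weak signals are harder to detect, so this question needs a model with noise.

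Let each mini-slot consist of $D$ real channel uses. In use $t$, pair $i$ sends an amplitude $X_i(t)$, scaled so that $X_i(t)^2=1$ means power $P$. A controller with any finite number of antennas observes the vector
\[
Y(t)=\sum_{i=1}^N a_i(t)X_i(t)+Z(t),\qquad t=1,\dots,DM,
\]
and broadcasts it without error or delay. The $Z(t)$ are independent standard Gaussian vectors. The gain vector $a_i(t)$ may depend on the context and on the type of pair $i$, and it satisfies $\|a_i(t)\|^2\le s/D$. Thus $s$ bounds the signal-to-noise ratio accumulated by one signal of power $P$ over one mini-slot.

Each pair chooses its amplitudes, and whether to send data, as arbitrary functions of its type, the context and the earlier broadcasts. Data are sent at power $P$. Such a protocol is $0$-safe if, almost surely, $\sum_iG_iX_i(t)^2\le\nu$ for all $t$ and the data phase has no outage.

\begin{theorem}\label{thm:power}
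Put $n^*=16f\nu(1+32sM)$. For all $N$, $D$ and $H$, every $0$-safe protocol with power control satisfies
\[
\Prob(R^\circ>x)\le n^*\,(1-H(x))\qquad\text{for all }x\ge0 .
\]
Hence its sum rate is at most $\int_0^\infty\min\{1,n^*(1-H(x))\}\,dx$, and the contraction coefficient of this class of protocols is at most $n^*/(NF(\nu))$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:power}. \end{IEEEproof}

For fixed $s$, the effective number of pairs is therefore still $O(M)$, and the Rayleigh sum rate is still at most $\ln\ln M+O(1)$. We have not optimized the constants.

A pair with a small $G_i$ can be loud on a small budget, so the proof must handle all scales of $G_i$ together. A relative entropy bound is linear in the signal energy, and integrating it over these scales loses a logarithm of $N$. The following lemma is quadratic in the energy and avoids this loss.

\begin{lemma}\label{lem:gauss}
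For $j=0,1$, let $\Prob_j$ be a law of $(Y(1),\dots,Y(n))$ under which $Y(t)$, given the past, is Gaussian with identity covariance and mean $m_j(t)$, a function of the past. Let $\cE=\sum_t\|m_1(t)-m_0(t)\|^2$. Then every event $A$ satisfies
\[
\Prob_1(A)\le8\,\Prob_0(A)+16\,\E_0\big[\min\{1,\cE^2\}\big].
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:power}. \end{IEEEproof}

\section{Numerical Results}

Table~\ref{tab} evaluates the asymptotic formulas of Theorem~\ref{thm:main} for Rayleigh interference channels. When the limit equals the mean interference of one pair, tightening $\delta$ from $M^{-0.9}$ to $M^{-1.1}$ lowers the limiting coefficient from $1$ to $0.622$.

\begin{table}[h]
\centering
\caption{Asymptotic contraction coefficient for $\delta=M^{-r}$ and for $\delta=0$}\label{tab}
\begin{tabular}{c|cccc|c}
$\nu/\E[G_i]$ & $0<r<1$ & $1<r<2$ & $2<r<3$ & $3<r<4$ & $\delta=0$\\ \hline
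$0.5$ & $1$ & $0.562$ & $0.390$ & $0.299$ & $1.27\,M/N$\\
$1$ & $1$ & $0.622$ & $0.448$ & $0.350$ & $1.58\,M/N$\\
$4$ & $1$ & $0.881$ & $0.750$ & $0.644$ & $4.07\,M/N$
\end{tabular}
\end{table}

\section{Conclusion}

We studied distributed underlay scheduling when the peak interference constraint also covers contention signals. For dense networks with a fixed power, we determined the worst-case contraction of the stability region and showed that timers attain it. With zero outage, multiuser diversity saturates at a number of pairs proportional to the number of mini-slots, and power control towards a noisy controller does not prevent this. We have not determined the exact coefficient at the jumps of the staircase or when $M$ is proportional to $N$. The tradeoff for power control with $\delta>0$ also remains open.

\begin{thebibliography}{99}
\bibitem{S16} Y.~Sarikaya, H.~Inaltekin, T.~Alpcan, and J.~Evans, ``Dynamic control of interference limited underlay D2D network,'' arXiv:1606.00534, 2016.
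\bibitem{S18} Y.~Sarikaya, H.~Inaltekin, T.~Alpcan, and J.~S. Evans, ``Stability and dynamic control of underlay mobile edge networks,'' arXiv:1803.10623, 2018.
\bibitem{QB06} X.~Qin and R.~Berry, ``Distributed approaches for exploiting multiuser diversity in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.
\bibitem{QB04} X.~Qin and R.~Berry, ``Opportunistic splitting algorithms for wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2004.
\bibitem{SMY10} V.~Shah, N.~B. Mehta, and R.~Yim, ``Optimal timer based selection schemes,'' \emph{IEEE Trans. Commun.}, vol.~58, no.~6, pp. 1814--1823, 2010.
\bibitem{KL16} M.~Karaca and B.~Landfeldt, ``Approaching optimal centralized scheduling with CSMA-based random access over fading channels,'' arXiv:1604.00178, 2016.
\bibitem{Ban09} T.~W. Ban, W.~Choi, B.~C. Jung, and D.~K. Sung, ``Multi-user diversity in a spectrum sharing system,'' \emph{IEEE Trans. Wireless Commun.}, vol.~8, no.~1, 2009.
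\bibitem{NID12} E.~Nekouei, H.~Inaltekin, and S.~Dey, ``Power control and multiuser diversity for the distributed cognitive uplink,'' arXiv:1209.1426, 2012.
\bibitem{CK16} Z.~Chen and M.~Kountouris, ``Decentralized opportunistic access for D2D underlaid cellular networks,'' arXiv:1607.05543, 2016.
\bibitem{KN97} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{BG94} D.~Barbar\'a-Mill\'a and H.~Garcia-Molina, ``The demarcation protocol: A technique for maintaining constraints in distributed database systems,'' \emph{VLDB J.}, vol.~3, no.~3, 1994.
\bibitem{LL85} C.~C. Lee and D.~T. Lee, ``A simple on-line bin-packing algorithm,'' \emph{J. ACM}, vol.~32, no.~3, 1985.
\bibitem{CVZ14} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Submodular function maximization via the multilinear relaxation and contention resolution schemes,'' \emph{SIAM J. Comput.}, vol.~43, no.~6, 2014.
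\bibitem{Gries81} D.~Gries, \emph{The Science of Programming}. Springer, 1981.
\bibitem{BG70} D.~L. Burkholder and R.~F. Gundy, ``Extrapolation and interpolation of quasi-linear operators on martingales,'' \emph{Acta Math.}, vol.~124, 1970.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

\emph{Step 1: The instance.} Let $R_i=1$ with probability $\rho=\eps/n\le1/2$, and $R_i=0$ otherwise. We count only the service of pairs $1,\dots,n$. Consider the centralized scheduler that serves one of these pairs with $R_i=1$ and $G_i\le\nu$ whenever possible. Its mean interference is at most $\eps\nu\le\gamma$, and its sum rate is
\begin{equation}\label{eq:central}
1-(1-\rho F(\nu))^n\ge(1-\eps)\,\eps F(\nu).
\end{equation}

Fix a $\delta$-safe protocol. Move the types of the other $N-n$ pairs into the context and ignore their interference. Modify the protocol so that all pairs stay silent after the first outage, which is visible in the transcript. The sum rate of the original protocol is then at most $\delta$ plus the expected number of pairs with $R_i=1$ that are ever active in the modified one. From now on we study the modified protocol.

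\emph{Step 2: Exposure.} Write $\omega_i=(G_i,\xi_i)$. In an extra round $0$, we \emph{expose} each pair with $G_i\le\nu/k$. In round $m\ge1$, we expose each unexposed pair that, given $\omega_i$, the context and the transcript, would be active for at least one of the two values of $R_i$. Let $\cF_m$ be generated by the context and by the identities and types of the pairs exposed in each of the rounds $0,\dots,m$. Every active pair is exposed, so $\cF_m$ determines the transcript through round $m$.

Given $\cF_{m-1}$, the exposure of pair $i$ in round $m$ depends on $\omega_i$ alone. By induction on $m$, the unexposed pairs are therefore independent given $\cF_{m-1}$. For each of them, $R_i$ has its original law and is independent of $\omega_i$, while $\omega_i$ has its original law conditioned on a set $S_{i,m-1}\subseteq\{G_i>\nu/k\}$. The pair is exposed in round $m$ if $\omega_i$ lies in a set $E_{i,m}\subseteq S_{i,m-1}$ determined by $\cF_{m-1}$, and $S_{i,m}=S_{i,m-1}\setminus E_{i,m}$. In particular,
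\begin{equation}\label{eq:rate}
\text{sum rate}\le\delta+\rho\sum_{i=1}^n\Prob(i\text{ is ever exposed}).
\end{equation}

Put $\eta=\eps/(4k)$. For an unexposed pair, let $p_{i,m}$ be its conditional probability of exposure in round $m$. Call the pair \emph{light} in this round if $p_{i,m}<\eta$, and \emph{heavy} otherwise. For a heavy pair, continuity of $F$ gives a smallest $b_{i,m}\ge\nu/k$ with $\Prob(G_i>b_{i,m}\mid\omega_i\in E_{i,m})=\eps$. Define the \emph{charge} $w_{i,m}$ to be $2p_{i,m}$ for a light pair, $F(b_{i,m})$ for a heavy pair, and zero for a pair that was exposed earlier.

\emph{Step 3: The charges pay for the exposures.} We claim that
\begin{equation}\label{eq:amort}
(1-\eps)\Prob(i\text{ is ever exposed})\le F(\nu/k)+\sum_{m=1}^{M+1}\E[w_{i,m}].
\end{equation}
Fix the context and the types of the other pairs. Until pair $i$ is exposed, the history does not depend on its type. Along this history, the sets $E_{i,m}$ are deterministic and disjoint, and the numbers $p_{i,m}$, $b_{i,m}$ and $w_{i,m}$ are deterministic. We drop the index $i$ from them. Let $\sigma_m=\Prob(\omega_i\in S_m)$, so that the expected charge in round $m$ is $\sigma_{m-1}w_m$.

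Let $\ell=\sum_{m\text{ light}}\sigma_{m-1}p_m$ be the probability of exposure in a light round. Let $h_m$ be the probability of exposure in round $0$ or in a heavy round up to $m$. Let $b_m^*$ be the maximum of $\nu/k$ and of the numbers $b_{m'}$ over heavy rounds $m'\le m$. At least a fraction $1-\eps$ of each of the disjoint sets counted by $h_m$ lies in $\{G_i\le b_m^*\}$. Hence
\[
h_m\le\phi_m:=\min\Big\{1-\ell,\ \frac{F(b_m^*)}{1-\eps}\Big\},\qquad \sigma_m\ge1-\ell-\phi_m .
\]
The sequence $\phi_m$ is nondecreasing. If $\phi_m>\phi_{m-1}$, then round $m$ is heavy and $b_m=b_m^*$. In that case, $\phi_m\le1-\ell$ gives
\[
(1-\ell)(\phi_m-\phi_{m-1})\le(1-\ell-\phi_{m-1})\,\phi_m\le\frac{\sigma_{m-1}F(b_m)}{1-\eps}.
\]
Summing over $m$ and using $\ell(\phi_{M+1}-\phi_0)\le\ell$, we obtain
\[
h_{M+1}+\ell\le\phi_0+2\ell+\frac1{1-\eps}\sum_{m\text{ heavy}}\sigma_{m-1}F(b_m).
\]
The left side is the probability that pair $i$ is ever exposed. Multiplying by $1-\eps$ and averaging over what was fixed proves \eqref{eq:amort}.

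\emph{Step 4: Large charges cause outages.} Fix $m$ and condition on $\cF_{m-1}$. We organize the unexposed pairs into \emph{items}. Each heavy pair is an item of size $b_{i,m}$. The light pairs are greedily collected into bundles with $\eta\le\sum p_{i,m}<2\eta$, leaving a remainder with $\sum p_{i,m}<\eta$. Each bundle is an item of size $\nu/k$. Every item has total charge at most one.

An item \emph{fires} if it contains an active pair whose $G_i$ exceeds the size of the item. Given $\omega_i\in E_{i,m}$, pair $i$ is active with probability at least $\min\{\rho,1-\rho\}=\rho$. Thus a heavy item fires with probability at least $\rho\eps\eta$. A bundle fires with probability at least $1-e^{-\rho\eta}\ge\rho\eta/2\ge\rho\eps\eta$. Different items fire independently.

Repeatedly remove an inclusion-minimal set of items of total size at least $\nu$, as long as one exists. Let $J_m\le n$ be the number of removed sets. Each has at most $k$ items, since all sizes are at least $\nu/k$. The remaining items have total size less than $\nu$. By \eqref{eq:Phi}, the heavy ones among them have total charge at most $\Phi$. At most $k-1$ bundles remain, and together with the remainder they have charge at most $4k\eta=\eps$. Therefore
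\begin{equation}\label{eq:round}
\sum_iw_{i,m}\le\Phi+\eps+kJ_m .
\end{equation}

If all items of a removed set fire, there is an outage. For each set, this happens with probability at least
\[
\pi=(\rho\eps\eta)^k=\Big(\frac{\eps^3}{4kn}\Big)^k,
\]
independently over the sets. Since $\pi J_m\le\pi n\le\eps$, the conditional probability of an outage in round $m$ is at least $1-(1-\pi)^{J_m}\ge\pi J_m/2$. The modified protocol has an outage in at most one round, so $\sum_m\E[J_m]\le2\delta/\pi$.

\emph{Step 5: Conclusion.} By \eqref{eq:rate}, \eqref{eq:amort} and \eqref{eq:round}, every point of $\Lambda_{M,\delta}$ satisfies
\[
\sum_{i\le n}x_i\le\delta+\frac{\eps}{1-\eps}\Big[F(\nu/k)+\frac{(M+1)(\Phi+\eps)}{n}+\frac{2k\delta}{n\pi}\Big].
\]
Compare this with \eqref{eq:central}, multiply by $(1-\eps)/\eps$, and use $\delta/\eps\le k\delta/(n\pi)$. This gives \eqref{eq:converse}.\hfill\IEEEQED

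\section{Proofs of Lemmas~\ref{lem:timer} and \ref{lem:dual}}\label{app:tools}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:timer}]
Put $A=\ln T$. Pair $i$ draws $\zeta_i$ uniformly from $(0,1)$ and computes
\[
u_i=\sum_{j=1}^N\big[\Prob(V_j>v)+\zeta_i\Prob(V_j=v)\big]\quad\text{at }v=V_i .
\]
By the randomized probability integral transform, $u_i$ is uniform on $[0,N]$ when $i$ is chosen uniformly. Moreover, $V_i>x$ is almost surely equivalent to $u_i\le n_x:=\sum_j\Prob(V_j>x)$. Pair $i$ participates if $V_i>0$ and $u_i\le A$, and it then picks the index $\lceil Tu_i/A\rceil$. Each index is picked by at most $A/T$ pairs in expectation.

For the last claim we may assume $\theta_T<1$. Fix $x\ge0$. The expected number of participants with $V_i>x$ is $a_x=\min\{A,n_x\}$. Let $p_x$ be the probability that there is at least one. Independence gives $p_x\ge1-e^{-a_x}\ge a_x/(1+A)$. If $n_x\le A$, then $p_x=\Prob(\max_iV_i>x)$. Otherwise, $p_x\ge1-1/T$.

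The probability that some participant with $V_i>x$ shares its index with another pair is at most $a_xA/T$. Hence
\[
\Prob(V^\circ>x)\ge\Big(1-\frac{A(1+A)}T\Big)p_x\ge(1-\theta_T)\,\Prob(\max_iV_i>x).
\]
Integrating over $x$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dual}]
Let $\mathcal{C}$ be the set of $(x,z)\in\mathbb{R}^{N+1}$ such that some finite mixture of the given protocols has service rates at least $x$ and data interference at most $z$. The mixtures are $\delta$-safe, and $\mathcal{C}$ is convex. Let $x^*\in\Lambda$. If $(ax^*,a\gamma)$ were outside the closure of $\mathcal{C}$, separation would give $\lambda\ge0$ and $\mu\ge0$ with
\[
\sup_{(x,z)\in\mathcal{C}}(\lambda\cdot x-\mu z)<a(\lambda\cdot x^*-\mu\gamma)\le a\E[\max_iW_i],
\]
contrary to the hypothesis. Since $a\gamma<\gamma$, the points of $\mathcal{C}$ near $(ax^*,a\gamma)$ meet the average constraint. Thus $ax^*\in\Lambda_{M,\delta}$.
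\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $q_k=F(\nu/k)/F(\nu)$. We use the fact that, among independent events whose probabilities sum to at most $a$, at least $k+1$ occur with probability at most $a^{k+1}/(k+1)!$. Below, $\eps>0$ is small and fixed while $M\to\infty$, and it is sent to zero afterwards.

\emph{Converse of (i).} Apply Lemma~\ref{lem:converse} with $k=\lceil r\rceil$ and $n=\lceil M/\eps\rceil$, which is eventually at most $N$. The last term of \eqref{eq:converse} is $O(\delta M^{k-1})$, and it vanishes because $k-1<r$. The middle term tends to $\eps(\Phi+\eps)$. Hence $\limsup\alpha\le q_k$.

\emph{Achievability of (i).} Let $k=\lceil r\rceil>r$. Given $(\lambda,\mu)$, put $V_i=W_i\one\{G_i\le\nu/k\}$. Run the CADS whose mini-slots are the indices of Lemma~\ref{lem:timer} with $T=M$. An outage needs $k+1$ pairs in one mini-slot. Its probability is at most $M((\ln M)/M)^{k+1}=M^{-k+o(1)}$, which is eventually below $\delta$.

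For $x\ge0$, the function $g\mapsto\Prob(\lambda_iR_i-\mu g>x)$ is nonincreasing. Thus $\Prob(V_i>x)\ge q_kt_i$, where $t_i=\Prob(W_i>x)$. The function $q\mapsto1-\prod_i(1-qt_i)$ is concave on $[0,1]$ and vanishes at zero. It follows that $\Prob(\max_iV_i>x)\ge q_k\Prob(\max_iW_i>x)$. The weighted objective of this CADS in Lemma~\ref{lem:dual} equals $\E[V^\circ]\ge(1-\theta_M)q_k\E[\max_iW_i]$. Therefore $\alpha\ge(1-\theta_M)q_k$.

\emph{Notation for (ii).} By passing to subsequences, we may treat $\delta=0$ and $\delta>0$ separately. For $\delta>0$, put $\Gamma=\ln(ML^{d+1})$ and $\kappa=L/\Gamma$. The second term in the theorem is $F(\nu/\kappa)$. We have $\Gamma\to\infty$ and $\kappa\to\infty$. For any $k=\Theta(\kappa)$, the identity $\ln\kappa=\ln L-\ln\Gamma$ and \eqref{eq:F} give
\begin{equation}\label{eq:kappa}
\ln(Mk^{d+1})=(1+o(1))\Gamma,\qquad F(\nu/k)\sim(\kappa/k)^dF(\nu/\kappa)=\Theta(k^{-d}).
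\end{equation}

\emph{Converse of (ii).} For $\delta=0$, take $n=N$ in \eqref{eq:converse} and let $k\to\infty$. For $\delta>0$, take $k=\lfloor(1-\eps)\kappa\rfloor$ and $n=\min\{N,\lceil Mk^d/\eps\rceil\}$. The first term of \eqref{eq:converse} is asymptotic to $(1-\eps)^{-d}F(\nu/\kappa)$. For the second term, we use
\[
\frac{M+1}n\le\frac{M+1}N+2\eps k^{-d}.
\]
By \eqref{eq:kappa}, the logarithm of the third term is at most
\[
\ln(3k)-L+(1-\eps)\kappa\,(1+o(1))\Gamma=-(\eps-o(1))L .
\]
Since $k\le L$, this term is $o(k^{-d})$. Altogether,
\[
F(\nu)\,\alpha\le(1+O(\eps)+o(1))\big[\Phi M/N+F(\nu/\kappa)\big].
\]

\emph{Achievability of (ii).} Fix budgets $b_1,\dots,b_j$ with sum at most $\nu$ and $\Phi':=\sum_lF(b_l)\ge(1-\eps)\Phi$. Let $x\in\Lambda$. Run Algorithm~\ref{alg:cads} with $K=\lfloor(1-\eps)M\rfloor$ and $k=\lceil(1+\eps)\kappa\rceil$. For $\delta=0$, replace the budget $\nu/k$ by zero. Note that $Kj/N\to0$.

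Since $I_i\le\one\{G_i\le\nu\}$ and $\sum_iI_i\le1$, we have
\[
0\le y_i\le1,\qquad\E[R_iy_i(R_i)]\ge\frac{x_i}{F(\nu)},\qquad\sum_i\E[y_i(R_i)]\le\frac1{F(\nu)} .
\]
Eligibility is independent of all rates. Each pair is eligible with probability
\[
p=\frac{K\Phi'}N+\Big(1-\frac{Kj}N\Big)F(\nu/k),
\]
and two given pairs are both eligible with probability at most $Np^2/(N-1)\le2p^2$. Put $q=p/F(\nu)$, which tends to zero. A pair is served whenever it is the only contender, so the service rate of pair $i$ is at least
\[
\E[R_iy_i(R_i)]\Big(p-2p^2\sum_{i'\ne i}\E[y_{i'}(R_{i'})]\Big)\ge q(1-2q)\,x_i .
\]
The expected number of contenders is at most $q$. The mean data interference is thus at most $q\nu$, which is eventually below $\gamma$.

The reserved mini-slots and the data phase never have an outage. Given the permutation, the pairs act independently, and each of the $M'=M-K\ge\eps M$ shared mini-slots has at most $q_k/M'$ contenders in expectation. For $\delta>0$, the outage probability is therefore at most
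\[
M'\,\frac{(q_k/M')^{k+1}}{(k+1)!}\le\Big(\frac{e\,q_k}{kM'}\Big)^k=e^{-(1+o(1))k\Gamma}
\]
by \eqref{eq:kappa}. This is eventually below $e^{-L}=\delta$. For $\delta=0$, the shared mini-slots are empty. Hence
\[
F(\nu)\,\alpha\ge p(1-2q)\ge(1-O(\eps)-o(1))\big[\Phi M/N+F(\nu/\kappa)\big],
\]
with the last term omitted when $\delta=0$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

\emph{Part (i).} We use a different exposure rule, and again let $\cF_m$ record the context and the pairs exposed through round $m$, with their types. We maintain the following property. Given $\cF_{m-1}$, the unexposed pairs are independent, and the type of each has its original law conditioned on an event $\{G_i>v_i\}$. Initially no pair is exposed and $v_i=0$.

For an unexposed pair, let $b_i$ be the conditional essential supremum of $G_i\one\{i\text{ is active in round }m\}$. The essential supremum of a sum of independent nonnegative variables is the sum of their essential suprema. Since the protocol is $0$-safe, $\sum_ib_i\le\nu$ almost surely.

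Expose pair $i$ in round $m$ if $G_i\le b_i$. Almost surely every active pair is then exposed, so $\cF_m$ determines the transcript. The property is preserved, with $v_i$ replaced by $\max\{v_i,b_i\}$. The conditional probability of exposure is
\[
p_i=\frac{(F(b_i)-F(v_i))^+}{1-F(v_i)}\le F(b_i),
\]
so $\sum_ip_i\le\Phi$. Put $t=1-H(x)$. The conditional probability that no pair with $R_i>x$ is exposed in round $m$ is
\[
\prod_i(1-p_it)\ge(1-t)^{\sum_ip_i}\ge H(x)^\Phi .
\]
A served pair is exposed in one of the $M+1$ rounds, and the claim follows.

\emph{Correctness of Algorithm~\ref{alg:walk}.} In each round, all active pairs belong to one group and are within their budgets, so the protocol is $0$-safe. Each mini-slot increases $g$ or decreases $u$, so at most $K+T$ are used. If some pair holds an index, a record is made. Let $(g^*,u^*)$ be the last one. Either $u^*=1$, or every group was found idle at some threshold $u\ge u^*-1$. Hence $u^*$ is the smallest index held by any pair. In particular, a pair that alone holds the smallest index is served.

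\emph{Part (ii).} Fix budgets $b_1,\dots,b_j$ with sum at most $\nu$ and $\Phi'=\sum_lF(b_l)\ge(1-\eps)\Phi$. Let $T=\lceil\sqrt M\rceil$, and form $K=M-T$ groups with these budgets. Let $V_i=R_i$ for a group member within its budget, and $V_i=0$ otherwise. Run Algorithm~\ref{alg:walk} with the indices of Lemma~\ref{lem:timer}. The average constraint holds because $\gamma\ge\nu$, and the sum rate is at least $(1-\theta_T)\E[\max_iV_i]$.

Put $n=\Phi(M+1)$, which is eventually at least one, and $t=1-H(x)$. We have $(1-t)^n\ge e^{-nt}(1-nt^2)$, and $u^2e^{-u}\le1-e^{-u}$ for $u\ge0$. These give $1-(1-t)^n\le(1+1/n)(1-e^{-nt})$. Since $K\Phi'\le n$, concavity yields
\[
\Prob(\max_iV_i>x)\ge1-e^{-K\Phi't}\ge\frac{K\Phi'}{n}(1-e^{-nt})\ge\frac{K\Phi'}{n+1}\big(1-H(x)^n\big).
\]
Integrating over $x$ gives a sum rate of at least $(1-\eps-o(1))\cR(n)$, uniformly in $H$. Now let $\eps\to0$.

\emph{Part (iii).} Let $R_i$ be Bernoulli with mean $\rho$, and let $\rho\to0$. The centralized sum rate is $(1+o(1))\rho NF(\nu)$, because the average constraint becomes inactive. By part (i), the distributed sum rate is at most $(1+o(1))\rho\Phi(M+1)$. This proves the first bound.

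For the second bound, run Algorithm~\ref{alg:walk} with $N$ singleton groups, each with budget $\nu$. Use the indices of Lemma~\ref{lem:timer} for $V_i=W_i$. At most one pair sends data, and its value of $\lambda_iR_i-\mu G_i$ is positive and at least $V^\circ$. Lemma~\ref{lem:dual} completes the proof.\hfill\IEEEQED

\section{Proofs of Lemma~\ref{lem:gauss} and Theorem~\ref{thm:power}}\label{app:power}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gauss}]
Put $\Delta_t=m_1(t)-m_0(t)$. Let $t^*$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{u\le t}\|\Delta_u\|^2\le1$. It is a stopping time, because $\Delta_t$ is known at time $t-1$. Define
\[
S=\sum_{t\le t^*}\langle\Delta_t,Y(t)-m_0(t)\rangle,\qquad v=\sum_{t\le t^*}\|\Delta_t\|^2\le\min\{1,\cE\}.
\]
The likelihood ratio of $\Prob_1$ to $\Prob_0$ at time $t^*$ is $e^{S-v/2}$. Optional stopping gives $\E_0[e^{\pm S-v/2}]=1$ and $\E_0[S^2-v]=0$.

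Let $\psi=\cosh S-1-S^2/2$, so that $\psi\ge S^4/24$. Using $1-e^{-v/2}\le v/2$, we get
\[
0=\E_0\Big[e^{-v/2}\cosh S-1-\frac{S^2-v}2\Big]\ge\E_0\Big[e^{-v/2}\psi-\frac{vS^2}4\Big].
\]
By the arithmetic-geometric mean inequality,
\[
\frac{vS^2}4\le\frac{e^{-v/2}S^4}{48}+\frac34e^{v/2}v^2\le\frac12e^{-v/2}\psi+\frac{3\sqrt e}4v^2 .
\]
Hence $\E_0[e^{-v/2}\psi]\le\frac52\E_0[v^2]$. Also, $S^2\le6+S^4/24$ implies $e^S\le2\cosh S\le8+3\psi$.

The event $A'=A\cup\{\cE>1\}=A\cup\{t^*<n\}$ is determined at time $t^*$. Therefore
\[
\Prob_1(A)\le\E_0[e^{S-v/2}\one_{A'}]\le8\Prob_0(A)+8\Prob_0(\cE>1)+\tfrac{15}2\E_0[v^2],
\]
which implies the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:power}]
Condition on the context throughout. For every vector of types, the sequence $Y$ has an everywhere positive density. The joint law of the types and $Y$ thus has the same null sets as the product of the type distributions and Lebesgue measure.

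For a fixed value of $Y$, let $b_i(t)$ be the essential supremum of $G_iX_i(t)^2$ over the type of pair $i$. Let $\beta_i$ be the corresponding essential supremum of $G_i\one\{i\text{ sends data}\}$. For almost every $Y$, the safety constraints hold for almost every vector of independent types. Hence $\sum_ib_i(t)\le\nu$ for all $t$ and, with $B_i=(s/D)\sum_tb_i(t)$,
\begin{equation}\label{eq:budgets}
\sum_i\beta_i\le\nu,\qquad\sum_iB_i\le sM\nu .
\end{equation}
By Fubini's theorem, almost every type of pair $i$ has the following two properties for almost every $Y$. It satisfies $\sum_t\|a_i(t)X_i(t)\|^2\le B_i/G_i$, and it sends data only if $G_i\le\beta_i$.

Let $g_0$ satisfy $F(g_0)=1/2$. Fix $i$ and the types of the other pairs. Consider two types $\vartheta$ and $\vartheta'$ of pair $i$, with interference values $G$ and $G'\ge g_0$, and put $\hat G=\min\{G,g_0\}$. For a given past of $Y$, the other pairs send the same signals under both types. So the laws $\Prob_\vartheta$ and $\Prob_{\vartheta'}$ of $Y$ satisfy the hypothesis of Lemma~\ref{lem:gauss} with $\cE\le4B_i/\hat G$, for almost all such $\vartheta,\vartheta'$. This gives
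\begin{equation}\label{eq:two}
\Prob_\vartheta(i\text{ sends data})\le\E_{\vartheta'}\Big[8\cdot\one\{G\le\beta_i\}+16\min\{1,(4B_i/\hat G)^2\}\Big].
\end{equation}

Let $x\ge0$ have $H(x)<1$, since otherwise there is nothing to prove. Average \eqref{eq:two} over $\vartheta$ conditioned on $R_i>x$. Under this conditioning, $G$ still has law $F$, so $\Prob(G\le b)\le fb$. Since $fg_0\ge1/2$, we also have $\Prob(\hat G\le b)\le2fb$ for all $b\ge0$. Hence, for every constant $y\ge0$,
\[
\E\big[\min\{1,(y/\hat G)^2\}\big]=\int_0^1\Prob\big(\hat G<y/\sqrt u\big)\,du\le4fy .
\]
The average of the right side of \eqref{eq:two} is thus at most $\E_{\vartheta'}[8f\beta_i+256fB_i]$.

Next, average over $\vartheta'$ conditioned on $G'\ge g_0$, an event of probability $1/2$, and over the types of the other pairs. Since $\beta_i$ and $B_i$ are nonnegative,
\[
\Prob(i\text{ sends data}\mid R_i>x)\le16f\,\E[\beta_i]+512f\,\E[B_i].
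\]
Multiplying by $1-H(x)$, summing over $i$ and using \eqref{eq:budgets} gives $\Prob(R^\circ>x)\le n^*(1-H(x))$. Integration over $x$ gives the sum rate bound. The bound on the contraction coefficient follows from Bernoulli rates with mean tending to zero, as in the proof of Theorem~\ref{thm:zero}(iii).
\end{IEEEproof}

\end{document}
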